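\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\fa}{\mathfrak a}
\newcommand{\tg}{\mathsf t}
\newcommand{\ii}{\mathbf i}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
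\allowdisplaybreaks

\begin{document}

\title[Chaotic hedging with iterated It\^o integrals]{Chaotic hedging with iterated It\^o integrals in two classes of non-polynomial markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove chaos expansions in iterated It\^o integrals with deterministic integrands for two classes of multi-dimensional continuous semimartingales with compact state space and non-polynomial covariance. In the first class, the covariance is holomorphic on a sufficiently large complex ball and satisfies a concavity condition there. This class is open and contains fully coupled, non-monotone models in every dimension. Here a chaos of order $N$ replicates every Lipschitz payoff depending on finitely many dates with almost sure error $O(1/N)$. In the second class, the covariance is a $C^2$-function of one coordinate whose own variance has non-vanishing slope, and we obtain $L^p$-denseness. For both classes, It\^o chaos approximately solves the $L^p$-hedging problem, also if the process is stopped on leaving the state space. With the stock as num\'eraire, this extends to $C^2$ local volatility models on a compact interval of positive prices whose variance has elasticity less than four, which allows for smiles.
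\end{abstract}

\maketitle

\section{Introduction}

Let $X=(X_t)_{t\in[0,T]}$ be a continuous $\R^d$-valued semimartingale that models the prices of $d$ assets. An iterated It\^o integral of $X$ with deterministic integrands is the gain of an explicit trading strategy. An expansion of a payoff into such integrals is therefore already a hedge, and its constant term is the initial capital. We ask when such expansions exist.

For Brownian motion, the answer is the Wiener--It\^o decomposition \cite{ito}. Orthogonal decompositions also hold for some Az\'ema martingales \cite{emery}, for Teugels martingales \cite{nualart}, and for compensated-covariation stable families \cite{ditella}. All these martingales have deterministic angle brackets. For random brackets, \cite{jamshidian} expands powers of the process in order to obtain martingale representations. For polynomial diffusions \cite{filipovic}, repeated use of It\^o's formula writes every monomial as a finite chaos. This argument ends as soon as the covariance is not a polynomial of degree at most two. The expansions of general diffusions in \cite{veretennikov} use the driving Brownian motion, which is not traded.

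Neufeld and Schmocker \cite{ns}, whose work is our starting point, treat general exponentially integrable semimartingales by passing to iterated \emph{Stratonovich} integrals. These are dense in $L^p$, but they contain integrals against $d\langle X\rangle$ and are not trading gains. The signature literature meets the same obstacle, namely that iterated It\^o integrals do not form an algebra. Universality is recovered there by taking polynomials of the signature \cite{benth}, by adding the quadratic variation to the path \cite{ceylan}, or by first normalizing the volatility \cite{guo}. The obstacle is real. If $X=\sigma B$, where $B$ is a Brownian motion and $\sigma$ is independent of $B$ with two positive values, then all iterated It\^o integrals are uncorrelated with $\sigma$.

In this paper, we keep the It\^o integrals of $X$ itself and prove chaos expansions for two infinite-dimensional classes of covariance functions. The proofs do not use any algebraic closure property of the true model.

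\subsection{Overview of the main results}

Let $X$ take values in a compact set $K$, with $d\langle X\rangle_t=a(t,X_t)dt$ and with a drift whose total variation has finite moments. Our first main result (Theorem~\ref{ThmA}) assumes that $a$ is holomorphic on a complex ball and that, for a radius $R$ which is large enough relative to $K$,
\begin{equation}\label{EqCC}
\re\big[\bar z^\top\big(a(t,x+z)-a(t,x)\big)\bar z\big]<0,\qquad t\in[0,T],\ x\in K,\ z\in\C^d,\ \|z\|=R.
\end{equation}
Then, for every Lipschitz function $f$, there are It\^o chaoses $\Phi_N$ of order at most $N$ such that
\[
|f(X_{t_1},\dots,X_{t_m})-\Phi_N|\le C/N,\qquad\PP\text{-a.s.}
\]
For polynomial $f$, the error is exponentially small. The integrands do not depend on the drift. Condition \eqref{EqCC} requires neither monotonicity nor any triangular dependence between the assets. It holds on explicit neighbourhoods of the Jacobi and Wright--Fisher covariances in every dimension. For $d=1$, it holds near every non-degenerate local maximum of an analytic variance.

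Our second main result (Theorem~\ref{ThmB}) needs no analyticity. It gives $L^p$-denseness if $a$ is a $C^2$-function of the first coordinate and $a_{11}$ has non-vanishing slope. This covers one-factor stochastic volatility models on compact state spaces, with any number of assets and arbitrary correlations.

If $X$ is stopped on leaving $K$, both results hold on the survival event. This suffices to solve the $L^p$-hedging problem approximately (Theorem~\ref{ThmHedge}). A change of num\'eraire then removes the monotonicity assumption for one asset, provided that $x\partial_xa<4a$ (Theorem~\ref{ThmNum}).

Both proofs follow one plan. Suppose that the hedge is computed with a wrong covariance $b$. Along each path, the discrepancy $z$ between the presumed and the true state is then governed by
\begin{equation}\label{EqMain}
\partial_tw+\tfrac12\big(b(t,X_t+z)-a(t,X_t)\big):\nabla_z^2w=0 .
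\end{equation}
For $b=a$ the coefficient vanishes at $z=0$, and $w(0,0)$ is the payoff. Equation \eqref{EqMain} is ill-posed for real $z$, since its coefficient has no sign. We show that it is parabolic on the boundary of a suitable complex domain, along a whole path of models $b$ which joins a solvable model to (an approximation of) the true one. Near the solvable model, $w(0,0)$ lies in the closure of the chaos, and analytic continuation in $b$ carries this property to the other end.

Deforming a contour is familiar from complex scaling \cite{aguilar}, and the continuation step resembles pole pushing in Runge's theorem. The solvable models are the Jacobi diffusion and Feller's square-root diffusion \cite{feller}.

\subsection{Outline}

Section~\ref{SecSetting} states the assumptions and gives examples. Section~\ref{SecItInt} defines the iterated integrals. Section~\ref{SecResults} presents the chaos expansions, the hedging results, and their limitations. All proofs are collected in Section~\ref{SecProofs}.

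\subsection{Notation}

We write $\ii=\sqrt{-1}$, $\|\cdot\|$ for the Euclidean norm on $\C^d$ and the corresponding operator norm, $e_i$ for the unit vectors, and $c:\nabla^2=\sum_{i,j}c_{ij}\partial_i\partial_j$. A function of $(t,x)$ is of class $C^{0,2}$ if it is jointly continuous together with its first two $x$-derivatives. Constants $C$ may change from line to line.

\section{Semimartingales with local covariance}\label{SecSetting}

Fix $T>0$. Let $X=X_0+A+M$ be a continuous $\R^d$-valued semimartingale in its own augmented filtration $(\mathcal F_t)_{t\in[0,T]}$, with constant $X_0$, finite variation part $A$, and local martingale part $M$. The following is in force throughout.

\begin{assumption}\label{AssBasic}
The process $X$ takes values in a compact set $K\subset\R^d$, and $\int_0^T\|dA_t\|$ has moments of all orders. There are a stopping time $\tau\le T$ and a continuous function $a$ on $[0,T]\times K$, with values in the symmetric matrices, such that
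\[
X_t=X_{t\wedge\tau}\qquad\text{and}\qquad\langle X\rangle_t=\int_0^{t\wedge\tau}a(s,X_s)ds,\qquad t\in[0,T].
\]
\end{assumption}

If $X$ stays in $K$ by degeneracy or reflection, we take $\tau=T$. Otherwise, $\tau$ is typically an exit time. No Markov property is assumed. The two classes of covariances are as follows.

\begin{assumption}[Complex concave covariance]\label{AssA}
There are $x_*\in\R^d$, $\rho>0$, $R>\sqrt2\rho$, and $R'>R+\rho$ such that $\|x-x_*\|\le\rho$ on $K$. Moreover, $a$ extends to a continuous function on $[0,T]\times\{y\in\C^d:\|y-x_*\|<R'\}$ which is holomorphic in $y$ and satisfies \eqref{EqCC}.
\end{assumption}

\begin{assumption}[Monotone one-factor covariance]\label{AssB}
There is a compact interval $I$ with $K\subset I\times\R^{d-1}$ such that $a(t,x)=a(t,x^1)$ is of class $C^{0,2}$ on $[0,T]\times I$ and $\partial_{x^1}a_{11}$ has no zero there.
\end{assumption}

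\begin{example}
For $\|x\|\le\rho$ and $\|z\|=R$, we have
\[
\re\big[\bar z^\top\big((x+z)(x+z)^\top-xx^\top\big)\bar z\big]=R^4+2R^2\re(x^\top\bar z)\ge R^3(R-2\rho).
\]
A perturbation $a_0$ changes the left-hand side of \eqref{EqCC} by at most $2R^2\sup\|a_0\|$. Hence Assumption~\ref{AssA} holds in the following cases, where $\gamma>0$ and $a_0$ is holomorphic near the indicated ball.
\begin{enumerate}
\item \emph{Perturbed Jacobi models.} Let $K\subset\{\|x\|\le\rho\}$ and $a=\gamma(\rho^2I_d-xx^\top)+a_0$, with $\|a_0\|<\frac32\gamma\rho^2$ on the closed complex ball of radius $4\rho$. Take $R=3\rho$. The perturbation may thus be as large as the covariance itself, and $a$ may be uniformly elliptic.
\item \emph{Perturbed Wright--Fisher models.} Let $K=\{x\in[0,1]^d:\sum_ix^i\le1\}$ and $a=\gamma(\operatorname{diag}(x)-xx^\top)+a_0$, with $\|a_0\|<2\gamma$ on the closed complex ball of radius $5$. Take $\rho=1$ and $R=4$. The diagonal term contributes at most $\gamma R^3$.
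\item \emph{Volatility humps.} Let $d=1$ and let $a=a(x)$ be real analytic with $a'(x_*)=0>a''(x_*)$. The left-hand side of \eqref{EqCC} equals $\frac12a''(x_*)R^4+O(\rho R^3+R^5)$, which is negative if $R$ and $\rho/R$ are small.
\end{enumerate}
\end{example}

\begin{example}
Assumption~\ref{AssB} holds for the stochastic volatility covariances
\[
a_{11}(v)=\xi^2v^{2\gamma},\qquad a_{12}(v)=\varrho\,\xi v^{\gamma+1/2},\qquad a_{22}(v)=v,
\]
with $\xi,\gamma>0$ and $\varrho\in[-1,1]$, on every compact interval $I\subset(0,\infty)$.
\end{example}

\section{Iterated It\^o integrals}\label{SecItInt}

\begin{definition}
For c\`agl\`ad functions $g_1,\dots,g_n:[0,T]\to\R^d$, put $J_0:=1$ and
\[
J_n(g_1\otimes\dots\otimes g_n)_t:=\int_0^tJ_{n-1}(g_1\otimes\dots\otimes g_{n-1})_s\,g_n(s)^\top dX_s .
\]
The \emph{It\^o chaos of order $N$} is the linear span $\cJ_N(X)$ of all $J_n(g_1\otimes\dots\otimes g_n)_T$ with $0\le n\le N$. We put $\cJ(X):=\bigcup_N\cJ_N(X)$.
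\end{definition}

\begin{lemma}\label{LemJ}
The following holds.
\begin{enumerate}
\item The variable $\sup_t|J_n(g_1\otimes\dots\otimes g_n)_t|$ has moments of all orders. If $A=0$, its $L^p$-norm is at most $C_{n,p}\prod_j\|g_j\|_{L^2([0,T])}$.
\item If $g_1,\dots,g_k$ vanish on $(s,T]$ and $g_{k+1},\dots,g_n$ vanish on $[0,s]$, then
\[
J_k(g_1\otimes\dots\otimes g_k)_T\,J_{n-k}(g_{k+1}\otimes\dots\otimes g_n)_T=J_n(g_1\otimes\dots\otimes g_n)_T .
\]
\item If $h:[0,T]\to\R^d$ is c\`agl\`ad and of finite variation, then
\[
\mathcal E_h:=\exp\Big(\int_0^Th^\top dX-\frac12\int_0^Th^\top d\langle X\rangle h\Big)=\sum_{n=0}^\infty J_n(h^{\otimes n})_T\qquad\text{in }L^\infty(\PP).
\]
\end{enumerate}
\end{lemma}

\section{Chaos expansion and $L^p$-hedging}\label{SecResults}

\subsection{Chaos expansion with iterated It\^o integrals}

The next two theorems are stated on the survival event $\{\tau=T\}$, which is all of $\Omega$ if $X$ is not stopped.

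\begin{theorem}[Complex concave covariance]\label{ThmA}
Let Assumption~\ref{AssA} hold.
\begin{enumerate}
\item There are $C,c>0$, depending only on $T$ and the data in Assumption~\ref{AssA}, with the following property. For every monomial $F=X^{i_1}_{t_1}\cdots X^{i_k}_{t_k}$ and every $N\in\N$, there is $\Phi\in\cJ_{k+N}(X)$ with
\[
|F-\Phi|\le C^{k+1}e^{-cN}\qquad\PP\text{-a.s. on }\{\tau=T\}.
\]
The constant term and the integrands of $\Phi$ do not depend on $A$ or $\tau$.
\item For every Lipschitz function $f:K^m\to\R$ and $t_1,\dots,t_m\in[0,T]$, there are $C_f>0$ and $\Phi_N\in\cJ_N(X)$, $N\in\N$, with
\[
|f(X_{t_1},\dots,X_{t_m})-\Phi_N|\le C_f/N\qquad\PP\text{-a.s. on }\{\tau=T\}.
\]
\item For every $p\in[1,\infty)$, $G\in L^p(\Omega,\mathcal F_T,\PP)$, and $\varepsilon>0$, there is $\Phi\in\cJ(X)$ with $\|(G-\Phi)\one_{\{\tau=T\}}\|_{L^p(\PP)}<\varepsilon$.
\end{enumerate}
\end{theorem}

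\begin{theorem}[Monotone one-factor covariance]\label{ThmB}
Let Assumption~\ref{AssB} hold. Then the conclusion of Theorem~\ref{ThmA}\,(iii) holds.
\end{theorem}

\subsection{$L^p$-hedging}

As in \cite{ns}, let $\Theta^p(X)$ consist of the predictable processes $\vartheta$ for which $\int_0^T|\vartheta^i_t\,dA^i_t|$ and $(\int_0^T(\vartheta_t^i)^2d\langle M^i\rangle_t)^{1/2}$ belong to $L^p(\PP)$ for all $i$. The optimal hedging error of $G\in L^p(\Omega,\mathcal F_T,\PP)$ is
\[
e_p(G):=\inf_{(c,\vartheta)\in\R\times\Theta^p(X)}\Big\|G-c-\int_0^T\vartheta_t^\top dX_t\Big\|_{L^p(\PP)} .
\]
By Lemma~\ref{LemJ}\,(i), every element of $\cJ(X)$ is one of the competitors in this infimum. The following results hold on all of $\Omega$.

\begin{theorem}[$L^p$-hedging]\label{ThmHedge}
Let Assumption~\ref{AssA} or \ref{AssB} hold and let $p\in[1,\infty)$. Then
\[
\inf_{\Phi\in\cJ(X)}\|G-\Phi\|_{L^p(\PP)}=e_p(G)\qquad\text{for all }G\in L^p(\Omega,\mathcal F_T,\PP).
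\]
\end{theorem}

\begin{corollary}[Chaotic representation]\label{CorCRP}
Assume in addition that $X$ is a martingale, that $a$ is positive definite on $[0,T]\times K$, and that $\tau$ is the minimum of $T$ and the exit time of $X$ from the interior of $K$. Then $\cJ(X)$ is dense in $L^p(\Omega,\mathcal F_T,\PP)$. This remains true if the integrands are restricted to a set of continuous functions which is dense in $L^2([0,T];\R^d)$, such as polynomials or a universal class of neural networks.
\end{corollary}

\begin{theorem}[$L^p$-hedging with the stock as num\'eraire]\label{ThmNum}
Let $d=1$, let $K\subset(0,\infty)$ be a compact interval, and let $a$ be of class $C^{0,2}$ with $x\partial_xa(t,x)<4a(t,x)$ on $[0,T]\times K$. Let $p\in[1,\infty)$. Then every $X_T\Phi$ with $\Phi\in\cJ(1/X)$ has the form $c+\int_0^T\vartheta_tdX_t$ with $\vartheta\in\Theta^p(X)$, and
\[
\inf_{\Phi\in\cJ(1/X)}\|G-X_T\Phi\|_{L^p(\PP)}=e_p(G)\qquad\text{for all }G\in L^p(\Omega,\mathcal F_T,\PP).
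\]
\end{theorem}

\begin{remark}
Our conditions are sufficient, and we do not claim that they are necessary. We prove nothing about unbounded processes without stopping. For $d=1$, we also leave open whether $\cJ(X)$ itself is dense near a local minimum of a non-polynomial variance, or near a local maximum of a non-analytic one.
\end{remark}

\section{Proofs}\label{SecProofs}

We use Lions' theorem in the following form (see \cite[Chapter~XVIII]{lions}). Let $V\subset H$ be separable complex Hilbert spaces, with dense and continuous embedding. Let $\fa_t$ be sesquilinear forms on $V$, measurable in $t$, such that
\begin{equation}\label{EqLions}
|\fa_t(u,\phi)|\le C\|u\|_V\|\phi\|_V,\qquad\re\fa_t(u,u)\ge\delta\|u\|_V^2-C\|u\|_H^2,
\end{equation}
with $\delta>0$. Then the backward equation $\langle\partial_tw,\phi\rangle=\fa_t(w,\phi)+\langle f,\phi\rangle$, $\phi\in V$, with $f\in L^2(V')$ and terminal value in $H$, has a unique solution in $L^2(V)\cap H^1(V')\subset C(H)$. The solution map is an isomorphism whose norm depends only on $\delta,C,T$. If $f=0$, then $\frac d{dt}\|w\|_H^2=2\re\fa_t(w,w)$.

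Since inversion of operators is holomorphic, $w$ depends holomorphically on any parameter on which the forms and the data depend holomorphically. If everything also depends on a path $x$, with bounds uniform in $x$, then Cauchy's estimates show that $w$ is holomorphic as a map into the bounded functions of $x$.

\subsection{Proof of Lemma~\ref{LemJ}}

Part (i) follows by induction from the Burkholder--Davis--Gundy and H\"older inequalities, because $a$ is bounded. Part (ii) follows by induction on $n-k$. For (iii), put $U=\int_0^Th^\top dX$ and $Q=\int_0^Th^\top d\langle X\rangle h$. Then $J_n(h^{\otimes n})_T$ is the coefficient of $\lambda^n$ in $\exp(\lambda U-\lambda^2Q/2)$, see \cite[Section~IV.3]{revuz}. The variable $Q$ is bounded, and so is $U$ by integration by parts. Hence the series converges uniformly. \qed

\subsection{Proof of Theorem~\ref{ThmA}}

Replacing $X$ by $(X-x_*)/R$, we may assume that $x_*=0$, $R=1$, and $\rho^2<1/2$. This turns a monomial of degree $k$ into a polynomial whose coefficients have absolute sum at most $C^k$, so that (i) is unaffected.

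\smallskip
\noindent\emph{Step 1: A G\aa rding inequality.} Let $H$ be the Hardy space of the unit ball in $\C^d$, with the normalized measure on the sphere. Put $E:=\sum_jz_j\partial_j$ and $\Lambda:=E+d$. The operator $\Lambda$ is self-adjoint and equals $n+d$ on homogeneous polynomials of degree $n$. Let $V$ be its domain, with norm $\|\Lambda u\|_H$. Let $S_j$ be the Toeplitz operator with symbol $\bar z_j$. Since $S_jz^\alpha=\alpha_j(d-1+|\alpha|)^{-1}z^{\alpha-e_j}$ for $\alpha_j\geq1$, and $S_jz^\alpha=0$ otherwise, we have
\[
\partial_j=\Lambda S_j=S_j(\Lambda-1).
\]
For a matrix function $c$ that is holomorphic near the closed ball, put $S_c:=\sum_{i,j}c_{ij}S_iS_j$. For polynomials $u$ and all $\phi\in V$, the identity $c_{ij}\Lambda=\Lambda c_{ij}-(Ec_{ij})$ gives
\begin{equation}\label{EqFormA}
\fa(u,\phi):=-\langle c:\nabla^2u,\phi\rangle=-\langle S_c(\Lambda-1)u,\Lambda\phi\rangle+\langle S_{Ec}(\Lambda-1)u,\phi\rangle .
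\end{equation}
Thus $\fa$ extends to a bounded form on $V$.

For continuous symbols, a product of Toeplitz operators differs from the Toeplitz operator of the product by a compact operator \cite{coburn}. Hence $S_c$ is the Toeplitz operator with symbol $\bar z^\top c(z)\bar z$ plus a compact operator, and the latter depends continuously on $c$. A compact operator has small norm on the functions that contain only high degrees. Consequently, if $\re[\bar z^\top c(z)\bar z]<0$ on the sphere, then \eqref{EqFormA} satisfies \eqref{EqLions}. The constants are uniform over families of such $c$ that are compact in $C^1$ of the closed ball.

\smallskip
\noindent\emph{Step 2: A path of models.} For a constant $\gamma>0$, let
\[
b_\theta(t,y):=a(t,\theta y)-\gamma(1-\theta)yy^\top .
\]
For $\|z\|=1$ and $x\in K$, we have $\re[(1+x^\top\bar z)^2]\ge\frac12-\rho^2>0$. By \eqref{EqCC} and compactness, there is therefore $\delta_0>0$ such that, for all $\theta\in[0,1]$,
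\[
\re\big[\bar z^\top\big(b_\theta(t,x+z)-a(t,x)\big)\bar z\big]\le-\delta_0+C(1-\theta)-\gamma(1-\theta)(\tfrac12-\rho^2).
\]
We fix $\gamma$ so large that the right-hand side is at most $-\delta_0$. The left-hand side then stays below $-\delta_0/2$ for $\theta$ in the closure of a thin open rectangle $D\subset\C$ containing $[0,1]$.

Let $x\in C([0,T];K)$, and order the dates as $t_1\le\dots\le t_k$. By Step~1, we can solve
\begin{equation}\label{EqPDEA}
\partial_tw+L_tw=0,\qquad L_t:=\tfrac12\big(b_\theta(t,x_t+z)-a(t,x_t)\big):\nabla_z^2,
\end{equation}
backwards from the terminal value $1$, multiplying the solution by $x^{i_j}_{t_j}+z_{i_j}$ at time $t_j$. Let $G(\theta;x)$ be the resulting value at $t=0$ and $z=0$. It is holomorphic in $\theta\in D$. Each multiplier has norm at most $2$ on $H$, so the energy identity gives
\begin{equation}\label{EqGBound}
|G(\theta;x)|\le C2^k\qquad\text{for all }\theta\in D\text{ and all }x.
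\end{equation}
The constant function $1$ reproduces the value at the origin. For $\theta=1$, the coefficient of $L_t$ vanishes at the origin, so $\fa_t(u,1)=0$ for polynomials $u$ and hence for all $u\in V$. Thus $w(t,0)$ is constant between the dates, and
\begin{equation}\label{EqG1}
G(1;x)=x^{i_1}_{t_1}\cdots x^{i_k}_{t_k}.
\end{equation}

\smallskip
\noindent\emph{Step 3: The Taylor coefficients are finite chaoses.} Write $G(\theta;x)=\sum_nG_n(x)\theta^n$ near $\theta=0$. We claim that $G_0(X),\dots,G_N(X)$ agree on $\{\tau=T\}$ with elements of the complexification of $\cJ_{k+N}(X)$.

We compute modulo $\theta^{N+1}$. Give $\theta^ny^\alpha$ the weight $|\alpha|-n$. Let $\mathcal P$ be the finite-dimensional space spanned by the $\theta^ny^\alpha$ with $n\le N$ and weight at most $k$. The coefficient of $\theta^n$ in $b_\theta$ is a polynomial of degree at most $\max(n,2)$. Hence $\mathcal L_t:=\frac12b_\theta(t,y):\nabla^2$, the operator $L_t$, and the translations $\mathsf T_xu:=u(x+\cdot)$ do not increase weights and act on $\mathcal P$. Let $W_{s,t}$ solve $\partial_tW_{s,t}=W_{s,t}L_t$ on $\mathcal P$, with $W_{s,s}=I$. By uniqueness in Lions' theorem, applied order by order in $\theta$, this matrix propagates the Taylor polynomial of the solution of \eqref{EqPDEA} from time $t$ back to time $s$.

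Now take $x=X$ and put $U_{s,t}:=\mathsf T_{X_s}^{-1}W_{s,t}\mathsf T_{X_t}$. Then
\begin{equation}\label{EqGU}
\sum_{n\le N}G_n(X)\theta^n=\big(U_{0,t_1}\,y_{i_1}\,U_{t_1,t_2}\,y_{i_2}\cdots U_{t_{k-1},t_k}\,y_{i_k}\big)(X_0).
\end{equation}
Up to time $\tau$, It\^o's formula gives $d\mathsf T_{X_t}=\mathsf T_{X_t}(\sum_i\partial_i\,dX^i_t+\frac12a(t,X_t):\nabla^2dt)$. Moreover, $L_t\mathsf T_{X_t}=\mathsf T_{X_t}(\mathcal L_t-\frac12a(t,X_t):\nabla^2)$. The true covariance therefore cancels:
\[
d_tU_{s,t}=U_{s,t}\Big(\sum_i\partial_i\,dX^i_t+\mathcal L_t\,dt\Big),\qquad s\le t\le\tau .
\]
This linear equation has deterministic coefficients. Let $\partial_tP_t=P_t\mathcal L_t$ with $P_0=I$, and put $\Gamma_i(t):=P_t\partial_iP_t^{-1}$. Picard iteration gives
\[
U_{s,t}=\sum_{n\ge0}\ \sum_{j_1,\dots,j_n}\int_{s<s_1<\dots<s_n<t}P_s^{-1}\Gamma_{j_1}(s_1)\cdots\Gamma_{j_n}(s_n)P_t\ dX^{j_1}_{s_1}\cdots dX^{j_n}_{s_n}.
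\]
Each $\Gamma_j$ lowers the weight by at least one, and all weights are at least $-N$. So the sum is finite, and only terms with at most $k+N$ integrations in total contribute to \eqref{EqGU}. Expanding the matrix products and using Lemma~\ref{LemJ}\,(ii) proves the claim.

\smallskip
\noindent\emph{Step 4: Summation.} Let $\psi$ map the unit disc conformally onto $D$, with $\psi(0)=0$ and $\psi(u_0)=1$ for some $u_0\in(0,1)$. The $n$-th Taylor coefficient $\widehat G_n$ of $G(\psi(\cdot);x)$ is a linear combination of $G_0,\dots,G_n$ with constant coefficients. By \eqref{EqGBound}, it satisfies $|\widehat G_n|\le C2^k$. Thus
\[
\Big|G(1;x)-\sum_{n\le N}\widehat G_n(x)u_0^n\Big|\le\frac{C2^ku_0^{N+1}}{1-u_0}.
\]
Taking real parts and using \eqref{EqG1} and Step~3, we obtain (i).

For (ii), extend $f$ to a Lipschitz function on a cube. Jackson's theorem gives polynomials of total degree at most $k$ within $C/k$ of $f$. They are uniformly bounded on the cube, so their coefficients have absolute sum at most $C^{k+1}$. By (i), some element of $\cJ_N(X)$ has error at most $C/k+C^{k+1}e^{-c(N-k)}$. It remains to take $k=\lfloor\eta N\rfloor$ with $\eta>0$ small. Finally, the payoffs in (ii) are dense in $L^p(\Omega,\mathcal F_T,\PP)$, which gives (iii). \qed

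\subsection{Proof of Theorem~\ref{ThmB}}

We first prove a deterministic statement. Let $\mathcal X:=C([0,T];[0,\infty))$. Let $\mathcal N$ be the set of finite sums of positive point masses on $(0,T]$, including the zero measure. For $\nu\in\mathcal N$, let $\ell_\nu\ge0$ be the left-continuous solution of the Riccati equation
\[
\ell_\nu(t)=\nu([t,T])-\frac12\int_t^T\ell_\nu(s)^2ds .
\]

\begin{proposition}\label{PropCore}
Let $\alpha,\beta:[0,T]\times[0,\infty)\to\R$ be of class $C^{0,2}$, vanish for large $x$, and satisfy $1+\partial_x\alpha>0$. Put
\[
e_\nu(x):=\exp\Big(-\int x\,d\nu-\int_0^T\big(\tfrac12\ell_\nu(s)^2\alpha(s,x_s)-\ell_\nu(s)\beta(s,x_s)\big)ds\Big).
\]
If a finite signed Borel measure $\mu$ on $\mathcal X$ satisfies $\int e_\nu\,d\mu=0$ for all $\nu\in\mathcal N$, then $\mu=0$.
\end{proposition}

\subsubsection{The contour}

Let $O$ be the set of $\zeta\in\C$ at distance less than $1$ from $[\frac12,\infty)$. Its positively oriented boundary $\Gamma$ consists of the arc $\Gamma_0=\{\frac12+e^{\ii\varphi}:|\varphi-\pi|\le\frac\pi2\}$ and the two rays $[\frac12,\infty)\pm\ii$. We denote arc length by $s$, the unit tangent by $\tg$, and the norm of $L^2(\Gamma)$ by $\|\cdot\|$. On $\Gamma$, we write $u'=\bar\tg u_s$. The contour satisfies
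\begin{equation}\label{EqGeom}
\re(\zeta\bar\tg^2)\ge\tfrac15(1+|\zeta|),\qquad\re(-e^{-\pi\zeta}\bar\tg^2)\ge\tfrac25|e^{-\pi\zeta}|,\qquad\zeta\in\Gamma .
\end{equation}
On the rays, $\tg^2=1$ and both bounds are immediate. On the arc, $\tg^2=-e^{2\ii\varphi}$. With $\chi=\pi-\varphi$, the two left-hand sides equal $\frac12+\cos\chi-\cos^2\chi\ge\frac12$ and $|e^{-\pi\zeta}|\cos(\pi\sin\chi-2\chi)$, where $|\pi\sin\chi-2\chi|\le\pi-2$.

Let $V$ be the space with norm $\|u\|_V^2=\int_\Gamma(|u|^2+(1+|\zeta|)|u_s|^2)ds$. Let $\cH$ be the closed span of $\{e^{-\lambda\zeta}:\lambda>0\}$ in $L^2(\Gamma)$. For $u\in L^2(\Gamma)$ and $z\notin\Gamma$, put
\[
\widetilde u(z):=\frac1{2\pi\ii}\int_\Gamma\frac{u(\zeta)}{\zeta-z}d\zeta .
\]
For $z\ge0$ we have $|\widetilde u^{(j)}(z)|\le C_j\|u\|$. If $u\in V$, an integration by parts gives
\begin{equation}\label{EqInterior}
|\widetilde u'(z)|+|\widetilde u''(z)|\le C\|u_s\|,\qquad z\ge0 .
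\end{equation}
The following facts hold for exponentials, and hence for all $u\in\cH$. The function $\widetilde u$ vanishes outside $\overline O$. It tends to zero as $z\to+\infty$, uniformly on compact subsets of $\cH$. Finally, $e^{-\lambda\zeta}u$ belongs to $\cH$ and has Cauchy integral $e^{-\lambda z}\widetilde u$.

\begin{lemma}\label{LemCompact}
For every $\eta>0$, there is $C_\eta>0$ such that
\[
\sup_{\Gamma_0}|u|^2\le\eta\|u_s\|^2+C_\eta\sup_{[0,1]}|\widetilde u|^2,\qquad u\in\cH\cap V .
\]
\end{lemma}

\begin{proof}
Otherwise, there are $u_n\in\cH\cap V$ with $\sup_{\Gamma_0}|u_n|=1$, $\|\partial_su_n\|^2\le1/\eta$, and $\widetilde u_n\to0$ on $[0,1]$. Then $|u_n|\le C(1+|\zeta|)^{1/2}$, and a subsequence converges locally uniformly on $\Gamma$. Along it, $e^{-\zeta}u_n$ converges in $L^2(\Gamma)$ to some $v\in\cH\setminus\{0\}$. The function $\widetilde v$ vanishes on $[0,1]$, hence on $O$, and it vanishes outside $\overline O$. The Plemelj jump formula gives $v=0$, a contradiction.
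\end{proof}

\begin{lemma}\label{LemApprox}
For $\varepsilon\in(0,\frac12]$, there are finite sums $\alpha_\varepsilon(t,y)=\sum_{j\ge1}\gamma_j(t)e^{-jy}$, with real continuous $\gamma_j$, that have the following properties. The first two $y$-derivatives of $\alpha_\varepsilon$ are bounded on $\{\re y\ge-\varepsilon,\ |\im y|\le\varepsilon\}$, uniformly in $t$ and $\varepsilon$. Moreover, uniformly on $[0,T]\times[0,\infty)$,
\[
\alpha_\varepsilon-\alpha=o(\varepsilon^2),\qquad\partial_x\alpha_\varepsilon-\partial_x\alpha=o(1)\qquad\text{as }\varepsilon\to0 .
\]
The same holds for $\beta$.
\end{lemma}

\begin{proof}
Extend $\alpha$ to a compactly supported $C^{0,2}$-function on $[0,T]\times\R$. Convolve it in $x$ with $\varepsilon^{-1}k(\cdot/\varepsilon)$, where $k(y)=(3-y^2)e^{-y^2/2}/\sqrt{8\pi}$. This kernel has integral one and vanishing first and second moments. By Taylor's formula, the convolution satisfies all the stated bounds.

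The convolution is entire and tends to zero at infinity in the half-strip $\{\re y\ge-2\varepsilon,\ |\im y|\le2\varepsilon\}$. The map $y\mapsto e^{-y}$ takes this half-strip injectively onto a closed circular sector without its vertex. By Mergelyan's theorem, we can approximate the convolution on the half-strip within $\varepsilon^3$ by a polynomial in $e^{-y}$ without constant term. Symmetrization and a partition of unity in $t$ make the coefficients real and continuous. Cauchy's estimates control the derivatives of the error.
\end{proof}

\subsubsection{Proof of Proposition~\ref{PropCore}}

The functions $F_\nu(x):=\exp(-\int x\,d\nu)$, $\nu\in\mathcal N$, form a multiplicative class that generates the Borel $\sigma$-algebra of $\mathcal X$. Since $F_0=e_0$, it suffices to show that $\int F_\nu\,d\mu=0$ for a fixed $\nu=\sum_{i=1}^k\lambda_i\delta_{t_i}\neq0$ with $t_1<\dots<t_k$. By shortening the horizon, we may assume that $t_k=T$.

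\smallskip
\noindent\emph{Step 1: A path of models.} Fix a small $\varepsilon>0$. For $x\in\mathcal X$ and parameters $(r,\theta,m)$, write $y=x_t+r\zeta$ and put
\[
q_2:=\frac{r\zeta+\theta\alpha_\varepsilon(t,y)-\alpha(t,x_t)-me^{-\pi y/r}}{2r^2},\qquad q_1:=\frac{\theta\beta_\varepsilon(t,y)-\beta(t,x_t)}r .
\]
We consider the backward equation
\begin{equation}\label{EqPDEB}
\partial_tw+q_2w''+q_1w'=0\ \text{ on }\Gamma,\qquad w(t_i)=e^{-\lambda_i(x_{t_i}+r\zeta)}w(t_i+),\qquad w(T+):=1 .
\end{equation}
Note that $w(T)\in L^2(\Gamma)$. The associated form on $V\subset L^2(\Gamma)$ is
\[
\fa_t(u,\phi)=\int_\Gamma\Big(q_2\bar\tg^2u_s\bar\phi_s+\big((q_2\bar\tg)_s-q_1\big)\bar\tg u_s\bar\phi\Big)ds .
\]
Call a parameter \emph{admissible} if $\re(q_2\bar\tg^2)\ge\delta(1+|\zeta|)$ for some $\delta>0$ and all $t,x,\zeta$. For $|\arg r|<\pi/4$, the functions $q_2/(1+|\zeta|)$, $(q_2\bar\tg)_s$, and $q_1$ are holomorphic in the parameters and locally bounded, uniformly in $(t,x,\zeta)$. Hence the admissible set is open. On it, \eqref{EqLions} holds and the solution of \eqref{EqPDEB} is holomorphic in the parameters, uniformly in $x$. Put $G(r,\theta,m;x):=\widetilde w(0,0)$.

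We first show that $(\varepsilon,1,0)$ is admissible. Let $b(t,y):=y+\alpha_\varepsilon(t,y)$. For small $\varepsilon$, we have $\partial_yb\ge\kappa>0$ on $[0,\infty)$, with $\kappa$ independent of $\varepsilon$. By Lemma~\ref{LemApprox}, at this parameter
\[
2\varepsilon q_2=\partial_yb(t,x_t)\zeta+O(\varepsilon)\ \text{ on }\Gamma_0,\qquad\re(2\varepsilon q_2)\ge\kappa\re\zeta-O(\varepsilon)\ \text{ on the rays}.
\]
Therefore \eqref{EqGeom} gives, for small $\varepsilon$,
\begin{equation}\label{EqCoerc}
\re(2\varepsilon q_2\bar\tg^2)\ge\delta(1+|\zeta|),\qquad\delta:=\kappa/10 .
\end{equation}
Next, $(r_1,0,0)$ is admissible for $r_1:=1+10\sup|\alpha|$. By \eqref{EqGeom}, increasing $m$ preserves admissibility of real parameters. Finally, for $r\in[\varepsilon,r_1]$, $\theta\in[0,1]$, and $m\ge0$,
\[
2r^2\re(q_2\bar\tg^2)\ge\tfrac\varepsilon5(1+|\zeta|)-|\theta\alpha_\varepsilon(t,y)-\alpha(t,x_t)|+\tfrac25me^{-\pi x_t/\varepsilon}|e^{-\pi\zeta}| .
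\]
The middle term is bounded and tends to zero uniformly as $x_t\to\infty$. So it is at most half of the first term outside a compact set of pairs $(x_t,\zeta)$. On that set, it is dominated by the last term if $m=m_0$ is large. Thus the polygon
\begin{equation}\label{EqPolygon}
(r_1,0,0)\to(r_1,0,m_0)\to(\varepsilon,1,m_0)\to(\varepsilon,1,0)
\end{equation}
consists of admissible parameters.

\smallskip
\noindent\emph{Step 2: The solvable end.} For $\nu'\in\mathcal N$, let
\[
w_{\nu'}(t,\zeta):=\exp\Big(-r\ell_{\nu'}(t)\zeta-\int_{[t,T]}x\,d\nu'-\int_t^T\big(\tfrac12\ell_{\nu'}^2\alpha(s,x_s)-\ell_{\nu'}\beta(s,x_s)\big)ds\Big).
\]
Between the atoms, $\partial_t\ell_{\nu'}=\ell_{\nu'}^2/2$. Hence, for $\theta=m=0$, the function $w_{\nu'}$ solves the differential equation in \eqref{EqPDEB}, with the jumps prescribed by $\nu'$. Also $w_{\nu'}(0,0)=e_{\nu'}(x)$.

Let $(r,\theta,m)$ be real and so close to $(r_1,0,0)$ that $(r,\lambda\theta,\lambda m)$ is admissible for all complex $|\lambda|\le2$. Expanding in $\lambda$, we get $w=\sum_{n\ge0}w^{(n)}$, uniformly in $x$, with $w^{(0)}=w_\nu$. The part of the operator that contains $\theta$ and $m$ is a finite sum
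\[
D_t=\sum_je^{-k_jy}\big(\gamma_j(t)\partial_\zeta^2+\widehat\gamma_j(t)\partial_\zeta\big),\qquad k_j>0 .
\]
For $n\ge1$, the term $w^{(n)}$ solves the unperturbed problem with source $-D_tw^{(n-1)}$ and terminal value zero. Put $\pi_j(t,\ell):=\gamma_j(t)r^2\ell^2-\widehat\gamma_j(t)r\ell$. Away from the atoms of $\nu'$,
\[
D_tw_{\nu'}(t)=\sum_j\pi_j(t,\ell_{\nu'}(t))\,w_{\nu'+k_j\delta_t}(t).
\]
Differentiation in $t$ and uniqueness in Lions' theorem therefore give
\[
w^{(n)}(t)=\sum_{j_1,\dots,j_n}\int_{t<s_1<\dots<s_n<T}\ \prod_{i=1}^n\pi_{j_i}\big(s_i,\ell_{\nu'}(s_i+)\big)\,w_{\nu'}(t)\,ds_1\cdots ds_n,
\]
where $\nu'=\nu+\sum_ik_{j_i}\delta_{s_i}$. For fixed $n$, the functions $\ell_{\nu'}$ lie between two positive constants. So the integrands are bounded in $V$, uniformly in $x$.

It follows that $w(t)\in\cH$ for all $t$ and $x$. By Fubini's theorem, $G$ belongs to the space of bounded Borel functions of $x$ that are annihilated by $\mu$. Both spaces are closed, and $w(t)$ and $G$ are real analytic in the parameters. By the identity theorem, both properties persist along \eqref{EqPolygon}. At the parameter $(\varepsilon,1,0)$, we thus have
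\begin{equation}\label{EqAnn}
w(t)\in\cH\qquad\text{and}\qquad\int G(\varepsilon,1,0;x)\,\mu(dx)=0 .
\end{equation}

\smallskip
\noindent\emph{Step 3: An energy estimate.} From now on the parameter is $(\varepsilon,1,0)$, and constants do not depend on $\varepsilon$ or $x$. Put
\[
S:=\sup\{|\widetilde w(t,z)|:t\in[0,T],\ z\ge0\}<\infty,\qquad g:=2\varepsilon\big((q_2\bar\tg)_s-q_1\big)\bar\tg .
\]
By Lemma~\ref{LemApprox}, $|g|\le C$ on $\Gamma_0$ and at the initial points of the rays. On the rays, $g=\pm(\partial_yb(t,y)-2\varepsilon q_1)$, so that $|g_s|+|\im g|\le C\varepsilon$. On the rays we integrate the term $\frac12\re(g)(|u|^2)_s$ by parts. Together with \eqref{EqCoerc}, this gives
\[
2\varepsilon\re\fa_t(u,u)\ge\tfrac\delta2\|u_s\|^2-C\sup_{\Gamma_0}|u|^2-C\varepsilon\|u\|^2,\qquad u\in V .
\]
By \eqref{EqAnn} and Lemma~\ref{LemCompact}, between the dates $t_i$ we get
\[
\frac d{dt}\|w\|^2\ge\frac\delta{4\varepsilon}\|w_s\|^2-\frac C\varepsilon S^2-C\|w\|^2 .
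\]
We have $\|w(T)\|^2\le C/\varepsilon$, and the multipliers in \eqref{EqPDEB} are bounded by a constant. Gronwall's lemma yields
\begin{equation}\label{EqEnergy}
\int_0^T\|w_s(t)\|^2dt\le C(1+S^2).
\end{equation}

\smallskip
\noindent\emph{Step 4: The maximum principle.} For $z\ge0$, test \eqref{EqPDEB} with the function $\phi\in V$ given by $\bar\phi=\tg/(2\pi\ii(\zeta-z))$. Integration by parts gives
\[
\partial_t\widetilde w(t,z)=-\frac1{2\pi\ii}\int_\Gamma w\,\Big(\partial_\zeta^2\frac{q_2}{\zeta-z}-\partial_\zeta\frac{q_1}{\zeta-z}\Big)d\zeta .
\]
The right-hand side is continuous in $w\in L^2(\Gamma)$. It equals $-(q_2\widetilde w''+q_1\widetilde w')(z)$ for exponentials, and hence on $\cH$. Therefore $\widetilde w$ is, between the dates, a classical solution of
\begin{equation}\label{EqReal}
\partial_t\widetilde w+\big(q_2(t,z)-q_2(t,0)\big)\widetilde w''+\big(q_1(t,z)-q_1(t,0)\big)\widetilde w'=f,\qquad z\ge0,
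\end{equation}
where $f:=-q_2(t,0)\widetilde w''-q_1(t,0)\widetilde w'$. By Lemma~\ref{LemApprox},
\[
\eta_\varepsilon:=\sup_{t,x}\big(|q_2(t,0)|+|q_1(t,0)|\big)\to0\qquad\text{as }\varepsilon\to0 .
\]
By \eqref{EqInterior} and \eqref{EqEnergy}, we have $\int_0^T\sup_{z\ge0}|f|\,dt\le C\eta_\varepsilon(1+S)$.

The coefficients in \eqref{EqReal} are real and vanish at $z=0$. The leading one is non-negative, because $b$ is increasing. Moreover, $\widetilde w\to0$ as $z\to\infty$, uniformly in $t$. The weak maximum principle thus applies to $\re(e^{\ii\varphi}\widetilde w)$ for every $\varphi$, without a boundary condition at $z=0$. For $z\ge0$, the multipliers in \eqref{EqPDEB} have modulus at most one. Hence $S\le1+C\eta_\varepsilon(1+S)$, so that $S\le2$ for small $\varepsilon$.

At $z=0$, equation \eqref{EqReal} reads $\partial_t\widetilde w(t,0)=f(t,0)$. Consequently,
\[
\sup_{x\in\mathcal X}|G(\varepsilon,1,0;x)-F_\nu(x)|\le C\eta_\varepsilon\to0 .
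\]
Together with \eqref{EqAnn}, this gives $\int F_\nu\,d\mu=0$. \qed

\subsubsection{Conclusion of the proof of Theorem~\ref{ThmB}}

After a reflection and a translation of $X^1$, we have $I=[0,L]$ and $\partial_xa_{11}>0$. Extend $a_{11}$ to $[0,T]\times[0,\infty)$ so that its derivative is positive and equals one for large $x$. Then $a_{11}(t,x)=x+\alpha(t,x)+\alpha_\infty(t)$, with $\alpha$ as in Proposition~\ref{PropCore}.

Let $Z\in L^q(\Omega,\mathcal F_T,\PP)$, with $1/p+1/q=1$, vanish outside $\{\tau=T\}$ and annihilate $\cJ(X)$. By the Hahn--Banach theorem, it suffices to show that $Z=0$. Fix $h=(0,h_2,\dots,h_d)^\top$ with polynomial entries. Let $\beta$ be a compactly supported $C^{0,2}$-extension of $\sum_{i\ge2}h_i(t)a_{1i}(t,x)$. Integration by parts gives
\[
\int_0^T\ell_\nu\,dX^1=-\ell_\nu(0)X^1_0+\int X^1d\nu-\frac12\int_0^T\ell_\nu^2X^1dt .
\]
Hence $\mathcal E_{h-\ell_\nu e_1}=C_\nu\,\mathcal E_h\,e_\nu(X^1)$ on $\{\tau=T\}$, with a constant $C_\nu>0$. By Lemma~\ref{LemJ}\,(iii), the signed measure $\mu=\E[Z\mathcal E_h\one_{\{X^1\in\,\cdot\,\}}]$ annihilates every $e_\nu$. By Proposition~\ref{PropCore}, it is zero.

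On $\{\tau=T\}$, the integral $\int_0^Th^\top d\langle X\rangle h$ is a bounded function of $X^1$. Therefore
\[
\E\Big[Z\,f(X^1)\exp\Big(\int_0^Th^\top dX\Big)\Big]=0
\]
for all bounded Borel functions $f$ and all $h$ as above. These test variables are bounded and form a multiplicative class that generates $\mathcal F_T$. Thus $Z=0$. \qed

\subsection{Proof of the hedging results}

\begin{proof}[Proof of Theorem~\ref{ThmHedge}]
By a monotone class argument (see \cite[Section~7.3.2]{ns}), every gain $\int_0^T\vartheta^\top dX$ with $\vartheta\in\Theta^p(X)$ is an $L^p$-limit of sums of elementary gains $\xi(X^i_u-X^i_s)$. Here $s<u$, and $\xi$ is bounded and $\sigma(X_v:v\le s)$-measurable. It suffices to approximate these. For $s=0$, the variable $\xi$ is constant and there is nothing to prove.

For $s>0$, apply Theorem~\ref{ThmA} or \ref{ThmB} with horizon $s$. This gives $\Phi\in\cJ(X)$, with integrands vanishing after $s$, such that $\|(\xi-\Phi)\one_{\{\tau\ge s\}}\|_{L^p(\PP)}<\varepsilon$. By Lemma~\ref{LemJ}\,(ii), $\Phi(X^i_u-X^i_s)\in\cJ(X)$. The increment vanishes on $\{\tau<s\}$, so
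\[
\|(\xi-\Phi)(X^i_u-X^i_s)\|_{L^p(\PP)}\le\varepsilon\operatorname{diam}K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorCRP}]
The function $a^{1/2}$ is Lipschitz in $x$ on $K$, uniformly in $t$. So the stopped equation $dX=a^{1/2}(t,X)dB$ has a unique law. Any absolutely continuous martingale law has the same bracket, and hence coincides with this law. Thus the law of $X$ is extremal among martingale laws, and $X$ has the predictable representation property by the Jacod--Yor theorem \cite[Chapter~XI]{jacod}. For bounded $G$, ellipticity and the Burkholder--Davis--Gundy inequality show that the integrand belongs to $\Theta^p(X)$. So $e_p(G)=0$ for bounded $G$, and hence for all $G$. Theorem~\ref{ThmHedge} gives the denseness, and the last assertion follows from Lemma~\ref{LemJ}\,(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmNum}]
The process $Y=1/X$ satisfies Assumption~\ref{AssBasic} with variance function $y^4a(t,1/y)$. Its $y$-derivative is $y^3(4a-x\partial_xa)>0$, evaluated at $x=1/y$. So $Y$ satisfies Assumption~\ref{AssB}.

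Write $\Phi\in\cJ(Y)$ as the terminal value of $\Phi_t=\Phi_0+\int_0^t\eta\,dY$. Since $d(XY)=0$, we have $d(X_t\Phi_t)=(\Phi_t-\eta_tY_t)dX_t$. This integrand belongs to $\Theta^p(X)$ by Lemma~\ref{LemJ}\,(i).

Conversely, $cY_T\in\cJ(Y)$ for $c\in\R$, and every elementary gain satisfies
\[
Y_T\,\xi(X_u-X_s)=-\xi X_s(Y_u-Y_s)+\xi(X_u-X_s)(Y_T-Y_u).
\]
The right-hand side consists of elementary gains of $Y$. By Theorem~\ref{ThmHedge}, it lies in the $L^p$-closure of $\cJ(Y)$. Multiplying by the bounded variable $X_T$ completes the proof.
\end{proof}

\end{document}
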